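\documentclass[10pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[comma]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\eps}{\varepsilon}
\newcommand{\He}{\mathrm{He}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}

\title{Optimal designs for singularity-agnostic incomplete U-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

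\begin{document}

\begin{abstract}
An incomplete U-statistic for a polynomial constraint on a Gaussian covariance matrix can stay close to normal however near the hypothesis is to a singularity, as Leung and Sturma showed for Bernoulli sampling. The price is a larger variance. We ask how small this price can be, over all data-independent ways of selecting and weighting the kernel evaluations, and we answer up to constants that depend only on the degree of the polynomial.

We prove a two-sided Berry--Esseen bound for an arbitrary design, and use it to describe all the variances that non-negative designs can attain at a given error. At error $n^{-1/2}$, none of them improves on the average over disjoint subsamples by more than a constant. At error $\eps\geq n^{-2/5}$, the best root-$n$ consistent one has variance $(n\eps)^{-r}$ at a singularity of order $r\geq2$. For $r\geq3$ this beats Bernoulli sampling and every balanced design. Negative weights lower the optimum to $n^{-r}\eps^{1-r}$ and allow errors down to $1/n$.
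\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
Let $\bX_1,\dots,\bX_n$ be independent $\cN_p(0,\Theta)$ vectors, with $\Theta$ positive definite, and consider the hypothesis
\[
H:\ f(\Theta)=0,
\]
where $f$ is a non-constant polynomial of degree at most $m$. The tetrads of factor analysis are the classical example. The hypothesis is \emph{singular} if $\nabla f(\Theta)=0$, and the singularity has \emph{order} $r$ if the first non-vanishing derivative of $f$ at $\Theta$ is the $r$-th.

There is a natural symmetric kernel $h$ of $m$ observations that is unbiased for $f(\Theta)$. Its complete U-statistic $U_n$, which drives the Wald test, can be far from normal at and near singularities. \citet{SDL} therefore proposed to average $h$ over a Bernoulli sample of about $N$ subsets. For $n\leq N\leq mn$, \citet{LS} proved that the resulting statistic $U'_{n,N}$, once standardized, is within Kolmogorov distance $C(m)(\log n)^{3m}/\sqrt n$ of $\cN(0,1)$. They call the bound \emph{singularity-agnostic}, as its constant does not involve $p$, $f$ or $\Theta$.

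This robustness has a cost. At a singularity of order $r$ the variance of $U_n$ has order $n^{-r}$. That of $U'_{n,N}$ has order $n^{-1}$, as does the variance of the average $S_{\lfloor n/m\rfloor}$ of $h$ over disjoint subsamples. \citet[Section 2.3]{LS} motivate $U'_{n,N}$ as a compromise between $S_{\lfloor n/m\rfloor}$ and $U_n$. It is natural to ask whether it is the best one:
\begin{quote}
\emph{Among all weighted averages of the kernel that obey a singularity-agnostic bound of size $\eps$, which have the least variance, and how small is it?}
\end{quote}

To our knowledge, this question has not been posed, although both of its ingredients have a long history. Designs of small variance for a given number of kernel evaluations go back to \citet{Blom} and \citet{Lee}, and limit laws were obtained by \citet{Janson84}. For Bernoulli sampling, Berry--Esseen (B-E) bounds appear in \citet{ChenKato}, \citet{Leung} and \citet{NZL}. \citet{SXZ} trade accuracy against computing time for non-degenerate kernels, and \citet{MA} give B-E bounds for equireplicate designs that also cover degenerate ones. \citet{ZGB} and \citet{KR} restore normality under degeneracy by blocking and by sample splitting, and \citet{LeMinh} studies uniform inference across degeneracy regimes for exchangeable arrays. For general weights, the limit theorem of \citet{deJong} and the upper bounds of \citet{RR}, \citet{NPR} and \citet{DP} are available. None of these says what the best design can achieve. The closest two-sided result is the optimal fourth moment theorem of \citet{BBNP} and \citet{NP15}. It concerns a single Wiener chaos, whereas a near-singular hypothesis mixes several.

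\subsection{New contributions}
Up to constants depending only on $m$, we
\begin{enumerate}
\item determine the worst-case normal approximation error of every fixed design (Theorem~\ref{thm:two});
\item describe, by a short list of inequalities, all the variances that non-negative designs, random or not, can have at a given error (Theorem~\ref{thm:pos}); and
\item find the optimum among balanced designs, and among designs with weights of either sign (Theorem~\ref{thm:signed}).
\end{enumerate}
The table gives the least variance at a singularity of order $r\geq2$, for designs with error $\eps$ whose variance at regular points has order $1/n$. Within each row, one design is optimal for all $r$ at once.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
Class of designs & $\eps\geq n^{-2/5}$ & $\eps=n^{-1/2}$\\
\hline
Bernoulli sampling & $n^{-2}\eps^{-2}$ & $n^{-1}$\\
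Balanced & $n^{-r}\eps^{-2(r-1)}$ & $n^{-1}$\\
Non-negative weights & $n^{-r}\eps^{-r}$ & $n^{-1}$\\
Arbitrary weights & $n^{-r}\eps^{-(r-1)}$ & $n^{-(r+1)/2}$\\
\hline
\end{tabular}
\end{center}
In the first row the lower bound follows from Theorem~\ref{thm:pos}, and \citet[Theorem 3.1]{LS} attain it up to logarithms. The other rows are proved here in both directions, without logarithms.

\subsection{Outline and notation}
Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:main} states the results and derives the optimal designs from the two-sided bound. Section~\ref{sec:expansion} proves that bound through an expansion for Gaussian polynomials. Section~\ref{sec:disc} discusses what is left open.

Throughout, $m\geq2$, $n\geq(m+1)^3$ and $[n]=\{1,\dots,n\}$. We write $A\lesssim B$ or $A=O(B)$ if $|A|\leq C(m)B$, and $A\asymp B$ if $A\lesssim B\lesssim A$. The norm $\|\cdot\|$ of an array is the Euclidean norm of its entries. The variable $Z$ is standard normal with distribution function $\Phi$, $\He_k$ is the $k$-th monic Hermite polynomial, and $\kappa_k$ denotes the $k$-th cumulant.

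\section{Why does the design matter?}\label{sec:setup}

\subsection{Weighted U-statistics for $H$}
We use the kernel of \citet{LS}, namely
\[
h(\mathbf x_1,\dots,\mathbf x_m)=\tilde f(\mathbf x_1\mathbf x_1^T,\dots,\mathbf x_m\mathbf x_m^T),
\]
where $\tilde f$ is the unique symmetric function that is affine in each of its $m$ arguments and has $\tilde f(\Theta,\dots,\Theta)=f(\Theta)$. Let $\pi_r(h)$ be its $r$-th Hoeffding projection and $\zeta_r\equiv\bE[\pi_r(h)^2]$. Then $\zeta_r=0$ exactly when the $r$-th derivative of $f$ vanishes at $\Theta$. In the notation of \citet{LS}, $\sigma_g^2=\zeta_1$ and $\sigma_h^2=\sum_r\binom mr\zeta_r$.

A \emph{design} is a family $w=(w_I)$ of real weights, indexed by the $m$-subsets $I$ of $[n]$, with $\sum_Iw_I=1$. It may be fixed, or random and independent of the data. Its statistic is
\[
U_w\equiv\sum_Iw_I\,h(\bX_I).
\]
Let $W_m(i_1,\dots,i_m)=w_{\{i_1,\dots,i_m\}}/m!$ for distinct indices and $W_m=0$ otherwise, and define the marginals and their norms by
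\[
W_{r-1}(\bj)\equiv\sum_{i=1}^nW_r(\bj,i),\qquad a_r\equiv\|W_r\|.
\]
Each $W_r$ is symmetric, sums to one and vanishes when an index is repeated. A design is \emph{non-negative} if all $w_I\geq0$, and \emph{balanced} if in addition $W_1\equiv1/n$. Under $H$, the Hoeffding decomposition reads
\begin{equation}\label{hoeff}
U_w=\sum_{r=1}^m\binom mr\sum_{\bi\in[n]^r}W_r(\bi)\,\pi_r(h)(\bX_\bi),
\end{equation}
so that for a fixed design
\begin{equation}\label{variance}
\var[U_w]=\sum_{r=1}^mv_r(w)\zeta_r,\qquad v_r(w)\equiv\binom mr^2r!\,a_r^2\asymp a_r^2.
\end{equation}

\begin{definition}[Worst-case error]
A \emph{profile} is a vector $v=(v_1,\dots,v_m)$ of positive numbers. With $\sigma_v^2\equiv\sum_rv_r\zeta_r$, put
\[
\Delta(w,v)\equiv\sup_{p,f,\Theta}\ \sup_{z\in\bR}\big|P(U_w/\sigma_v\leq z)-\Phi(z)\big|.
\]
The first supremum runs over all dimensions $p$, all non-constant $f$ of degree at most $m$, and all positive definite $\Theta$ with $f(\Theta)=0$. For a fixed design we write $\Delta(w)\equiv\Delta(w,v(w))$.
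\end{definition}

The bound of \citet{LS} is a bound on $\Delta(w,v)$ for the Bernoulli design, with $v_1=m^2/n+m/N$ and $v_r=\binom mr/N$ for $r\geq2$. For a non-increasing profile, $v_r$ is the order of the variance at a given singularity of order $r$. Replacing $f$ by $f-f(\Theta)$ shows that the same normal approximation holds under every alternative, so the profile also governs power.

\subsection{Triangles, stars and squares}
Consider $m=2$, so that \eqref{hoeff} has a linear and a quadratic part. Their interaction contributes a multiple of $\sum_{i,j}W_1(i)W_2(i,j)W_1(j)$ to the third moment. In a balanced design this sum equals $n^{-2}$, however the pairs are chosen. Its effect is largest when the two parts have comparable variances, which happens near a singularity but not at it. The next definition lists all the interactions that matter.

Write $u(\bi)\equiv W_r(\bi)/a_r$ for a tuple $\bi$ of length $r\in[m]$. In the sums below, each bold letter runs over all tuples of some prescribed length, possibly zero. The lengths must give every factor between $1$ and $m$ arguments.

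\begin{definition}\label{def:sums}
The \emph{triangle}, \emph{star} and \emph{square sums} of a fixed design are, respectively,
\begin{gather*}
\sum_{\bi,\bj,\bk,\bl}u(\bi,\bj,\bl)\,u(\bj,\bk,\bl)\,u(\bk,\bi,\bl),\qquad
\sum_{\bi_1,\dots,\bi_k}u(\bi_1,\dots,\bi_k)\,u(\bi_1)\cdots u(\bi_k)\quad(k\geq3),\\
\sum_{\bi,\bk,\bl}\Big(\sum_\bj u(\bi,\bj,\bl)\,u(\bk,\bj,\bl)\Big)^2\qquad\text{with $(\bj,\bl)$ and $(\bi,\bk,\bl)$ non-empty}.
\end{gather*}
Let $\cT(w)$ be the largest absolute value of a triangle or star sum, and $\cQ(w)$ the largest square sum.
\end{definition}

We will use two elementary properties.
\begin{enumerate}
\item[(P1)] By the Cauchy--Schwarz inequality, each sum is at most the product of the norms of its factors, even if arbitrary arrays are substituted for them. Here a square sum counts each factor twice. In particular $\cT(w),\cQ(w)\leq1$.
\item[(P2)] The factors of each sum are connected through shared indices. If a design has components that use disjoint sets of observations, each sum is therefore additive over the components.
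\end{enumerate}

\section{The optimal trade-off between accuracy and variance}\label{sec:main}

Our first result turns the question into a combinatorial one.

\begin{theorem}[Two-sided B-E bound]\label{thm:two}
For every fixed design,
\[
\Delta(w)\asymp\cT(w)+\cQ(w).
\]
The upper bound also holds in total variation, and the lower bound holds already with $p=2$.
\end{theorem}

The next two results solve that problem.

\begin{theorem}[Non-negative designs]\label{thm:pos}\leavevmode
\begin{enumerate}
\item[(i)] (Necessity) There is $c(m)>0$ with the following property. If a non-negative design, random or not, has $\Delta(w,v)\leq\eps\leq c(m)$, then for $r=2,\dots,m$,
\begin{align}
n^{-1}\lesssim v_1&\lesssim\eps^2,\label{N1}\\
(n\eps)^{-1}v_{r-1}\lesssim v_r&\lesssim v_{r-1},\label{N2}\\
v_1^2v_2&\gtrsim n^{-4}\eps^{-2},\label{N3}\\
v_1v_r&\gtrsim n^{-2}\eps^{-4}v_{r-1}^2.\label{N4}
\end{align}
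\item[(ii)] (Sufficiency) If $\eps\leq1$ and $v$ satisfy \eqref{N1}--\eqref{N4}, there is a fixed non-negative design $w$ with $\Delta(w)\lesssim\eps$ and $v_r(w)\asymp v_r$ for all $r$.
\item[(iii)] (Budget) Let $w'$ be the random design that averages $h$ over $N=\lceil1/v_m\rceil$ subsets drawn independently from this $w$. Then $\Delta(w',v')\lesssim\eps$ for a profile with $v'_r\asymp v_r$.
\end{enumerate}
The constants in (ii) and (iii) depend on $m$ and on the constants in \eqref{N1}--\eqref{N4}.
\end{theorem}

\begin{theorem}[Balanced and signed designs]\label{thm:signed}
Let $\eps\leq c(m)$.
\begin{enumerate}
\item[(i)] A balanced design with $\Delta(w,v)\leq\eps$ has $\eps\gtrsim n^{-1/2}$ and $v_r\gtrsim n^{-r}\eps^{-2(r-1)}$ for all $r\in[m]$.
\item[(ii)] Any design with $\Delta(w,v)\leq\eps$ has $\eps\gtrsim n^{-1}$ and $v_r\gtrsim n^{-r}\eps^{-(r-1)}$ for all $r\in[m]$.
\end{enumerate}
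Conversely, for $\eps\in[n^{-1/2},1]$ in (i) and $\eps\in[n^{-1},1]$ in (ii), there is a fixed design of the stated class with $\Delta(w)\lesssim\eps$ that attains all $m$ lower bounds up to constants.
\end{theorem}

Before turning to the proofs we draw some consequences.
\begin{enumerate}
\item[(a)] If $v_1\asymp1/n$, the inequalities \eqref{N1}--\eqref{N4} have, up to constants, the least solution
\[
v_2^*=\frac1{(n\eps)^2},\qquad v_r^*=\frac{v_{r-1}^*}{n\eps}\max\Big\{1,\frac{v_{r-1}^*}{\eps^3}\Big\}\quad(r\geq3).
\]
For $\eps\geq n^{-2/5}$ this is $v_r^*=(n\eps)^{-r}$. At every singularity, the best design then has the variance of a complete U-statistic on $n\eps$ observations. The budget in Theorem~\ref{thm:pos}(iii) has the least possible order, because a design with $N$ non-zero weights has $v_m(w)=\sum_Iw_I^2\geq1/N$.

\item[(b)] If $\eps\asymp n^{-1/2}$, the inequalities force $v_r\asymp1/n$ for all $r$, that is, $\sigma_v^2\asymp\sigma_h^2/n$. So the variance accepted by \citet{LS} cannot be improved in order by any non-negative design of root-$n$ accuracy. For $m=2$, Bernoulli sampling has the profile $v^*$ at larger errors too. For $m\geq3$ it does not, since it has $v_m\asymp v_2$ whenever $N\leq n^2$.

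\item[(c)] The optimal signed design is simple. Split the sample into $9k$ equal blocks and compute the complete U-statistic of each. In every group of nine, use the weights $1,\dots,1,-2$, and divide the total by $6k$. With $k\asymp\sqrt n$ the error is $O(n^{-1/2})$, and the variance at a singular tetrad has order $n^{-3/2}$ rather than $n^{-1}$. With $k\asymp n$ the variance has the same order as that of $U'_{n,2n}$, and the error is $O(1/n)$. The idea of speeding up the central limit theorem with signed coefficients is taken from \citet{KS}.
\end{enumerate}

Theorem~\ref{thm:two} is proved in Section~\ref{sec:expansion}. To cover random designs we also need the following lemma, proved in Appendix~\ref{app:random}.

\begin{lemma}[Reduction to a fixed design]\label{lem:random}
If $\Delta(w,v)\leq\eps\leq c(m)$, then some realization of $w$ has $\cQ(w)\lesssim\eps$ and $a_r^2\asymp v_r$ for all $r$. If $w$ is non-negative, the realization can be chosen so that all its triangle sums are $O(\eps)$ as well.
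\end{lemma}

\subsection{Proof of Theorem~\ref{thm:pos}(i)}
Take the realization given by Lemma~\ref{lem:random}. For weights of any sign, the Cauchy--Schwarz inequality gives
\begin{equation}\label{general}
a_1^2\geq\frac1n,\qquad
\cQ(w)\geq\sum_i\Big(\sum_{\bj\in[n]^{r-1}}u(i,\bj)u(\bj)\Big)^2\geq\frac1n\Big(\sum_{i,\bj}u(i,\bj)u(\bj)\Big)^2=\frac{a_{r-1}^2}{na_r^2}.
\end{equation}
These are the lower bounds in \eqref{N1} and \eqref{N2}. The upper bounds use non-negativity. It gives $a_r\leq a_{r-1}$, and also $a_1^4\leq\sum_iW_1(i)\sum_iW_1(i)^3\lesssim\eps a_1^3$, since $\sum_iu(i)^3$ is a triangle sum.

Now draw $(i_1,\dots,i_m)$ from the probability distribution $W_m$, and put $A=W_{r-1}(i_1,\dots,i_{r-1})$ and $B=W_1(i_r)$. Then
\[
\bE[A]=a_{r-1}^2,\qquad\bE[1/B]\leq n,\qquad\bE[A^2]\lesssim\eps a_{r-1}^3,\qquad\bE[AB]\lesssim\eps a_1a_{r-1}a_r.
\]
The last two bounds come from the triangle sums $\sum_\bl u(\bl)^3$ and $\sum_{i,\bj}u(i,\bj)u(\bj)u(i)$. By H\"older's inequality,
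\[
a_{r-1}^6=(\bE[A])^3\leq\bE[A^2]\,\bE[AB]\,\bE[1/B]\lesssim n\eps^2a_1a_{r-1}^4a_r,
\]
which is \eqref{N4}. For $r=2$ we also have $\bE[1/A]\leq n$, and so
\[
1\leq\bE[AB]\,\bE[1/A]\,\bE[1/B]\leq n^2\,\bE[AB]\lesssim n^2\eps a_1^2a_2,
\]
which is \eqref{N3}. The bound $\bE[AB]\geq n^{-2}$ obtained here is a case of the inequality of \citet{BR}.\qed

\subsection{Proof of Theorem~\ref{thm:pos}(ii)}
We add to a complete U-statistic $m$ further components, of which the $s$-th supplies nearly normal noise at order $s$. Each has its own observations, which keeps its interaction with the complete part out of the triangle sums.

\subsubsection{The design}
Let $\alpha_r=\sqrt{v_r}$, $\ell=\lfloor n/(m+1)^2\rfloor$ and $K=\min(\lceil\eps^{-2}\rceil,\ell)$. Then $m\leq\ell\asymp n$, and $K\asymp\eps^{-2}$ by \eqref{N1}. For each $s=0,\dots,m$ choose a \emph{pool} of $\ell$ indices, and for each $s\geq1$ choose $K$ \emph{cores} of $s$ indices. All these sets can be taken disjoint.

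Component $0$ is uniform on the $m$-subsets of pool $0$ and has mass $\delta_0=1$. Component $s\geq1$ is uniform on the unions of one of its cores with $m-s$ indices of its pool, and has mass $\delta_s=\alpha_s/\eps$. By \eqref{N1} and \eqref{N2}, $\delta_s\lesssim1$. We obtain $w$ on dividing by the total mass, which is of order one.

Put $\lambda_r=n^{r/2}\alpha_r$. The hypotheses give, for $1\leq s<m$,
\begin{equation}\label{lambda}
\frac1{\lambda_1}\lesssim1,\qquad\frac{\lambda_s}{\lambda_{s+1}}\lesssim\sqrt\eps,\qquad\frac1{\lambda_1^2\lambda_2}\lesssim\eps,\qquad\frac{\delta_s}{\lambda_1}\cdot\frac{\lambda_s}{\lambda_{s+1}}\lesssim\eps,
\end{equation}
by \eqref{N1}, \eqref{N2}, \eqref{N3} and \eqref{N4} in turn.

\subsubsection{The profile}
Split the contribution of component $s$ to $W_r/\alpha_r$ into at most $2^r$ pieces, according to which arguments lie in the pool. There are three kinds.
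\begin{itemize}
\item A \emph{pool piece} has all its arguments in the pool. Its entries are $O(\delta_sn^{-r}/\alpha_r)$, so its norm is $O(\delta_s/\lambda_r)$. This is $O(\delta_s/\lambda_1)$ for all $r$, and $O(1/\lambda_2)=O(\sqrt\eps)$ for $r\geq2$.
\item A \emph{core piece} has no argument in the pool, so $r\leq s$. It has of order $K$ non-zero entries, each of order $\delta_s/(K\alpha_r)$. Its norm is of order $\alpha_s/\alpha_r\lesssim1$.
\item A \emph{mixed piece} has $g$ arguments in the pool, where $1\leq g<r$ and $r\leq s+g\leq m$. It has $O(Kn^g)$ non-zero entries, each $O(\delta_sK^{-1}n^{-g}/\alpha_r)$. As $\alpha_r\gtrsim\alpha_{s+g}$, its norm is $O(\lambda_s/\lambda_{s+g})=O(\lambda_s/\lambda_{s+1})=O(\sqrt\eps)$.
\end{itemize}
Every piece has norm $O(1)$, and the core piece with $s=r$ has norm of order one. Hence $a_r\asymp\alpha_r$, as required.

In a non-zero entry of a core or mixed piece, the arguments outside the pool lie in a single core. Restricting the piece to one given core divides its norm by $\sqrt K$. By (P2) and the triangle inequality, it remains to bound the sums of Definition~\ref{def:sums} when each factor is a piece of the same component $s$.

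\subsubsection{Bound on $\cT(w)$}
A triangle or star sum has at least three factors. We may assume that it is not zero, and we apply (P1) in three cases.

Suppose first that at least three factors are core or mixed pieces. In a non-zero term they all use the same core. For a triangle this is because each factor shares a core index with another, and for a star because every index appears in the first factor. Summing over that core gives the bound $O(K\cdot K^{-3/2})=O(\eps)$.

Suppose next that there are one or two such factors. By connectedness, one of them shares an index with a pool piece and is therefore mixed. The sum is then $O(\delta_s\lambda_1^{-1}\cdot\lambda_s\lambda_{s+1}^{-1})=O(\eps)$ by \eqref{lambda}.

Suppose finally that all factors are pool pieces. If one has at least two arguments, the sum is $O(\lambda_1^{-2}\lambda_2^{-1})=O(\eps)$ by \eqref{lambda}. Otherwise it is a sum of at most $n$ cubes of size $O(n^{-3/2})$, and $n^{-1/2}\lesssim\eps$ by \eqref{N1}.

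\subsubsection{Bound on $\cQ(w)$}
If one of the two pieces in a square sum has norm $O(\sqrt\eps)$, the sum is $O(\eps)$ by (P1). This leaves core pieces, and pool pieces with one argument. A pair with one of each kind contributes zero, since the two factors share an index. Two such pool pieces contribute $O(1/n)$. Two core pieces must use the same core, which is determined by the outer indices, so they contribute $O(K\cdot K^{-2})$.

Thus $\cT(w)+\cQ(w)\lesssim\eps$, and Theorem~\ref{thm:two} gives $\Delta(w)\lesssim\eps$.\qed

\medskip
Part (iii) is proved in Appendix~\ref{app:budget}.

\subsection{Proof of Theorem~\ref{thm:signed}}
For the lower bounds take the realization given by Lemma~\ref{lem:random}. Part (ii) follows from \eqref{general} and from $\cQ(w)\geq\sum_iu(i)^4\geq1/n$. In a balanced design $u(i)=n^{-1/2}$, so the triangle sums include
\[
\sum_iu(i)^3=\frac1{\sqrt n}\qquad\text{and}\qquad\sum_i\sum_{\bj\in[n]^{r-1}}u(i,\bj)u(\bj)u(i)=\frac{a_{r-1}}{\sqrt n\,a_r}.
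\]
Both are $O(\eps)$, which gives (i).

For the converse, take $K\leq n/m$ disjoint blocks, with sizes at least $m$ and of order $n/K$. Give the complete design on block $j$ a mass $t_j$, where $|t_j|\asymp1/K$ and $\sum_jt_j=1$. Then $a_r^2\asymp K^{r-1}/n^r$, and the restriction of $W_r/a_r$ to one block has norm $O(K^{-1/2})$. By (P1) and (P2), triangle sums are $O(K^{-1/2})$, while star and square sums are $O(1/K)$.

For (i), partition $[n]$ into $K\asymp\eps^{-2}$ nearly equal blocks, with masses proportional to their sizes. For (ii), use $K=9k\asymp1/\eps$ blocks of size $\lfloor n/K\rfloor$ with the masses in (c) above. The blocks are now copies of each other, so every triangle sum is a multiple of $\sum_jt_j^3=0$. In both cases Theorem~\ref{thm:two} gives $\Delta(w)\lesssim\eps$.\qed

\section{A cumulant expansion for Gaussian polynomials}\label{sec:expansion}

We first prove a general expansion and then deduce Theorem~\ref{thm:two}. The facts we need about multiple integrals $I_q$ and contractions $\otimes_l$ are collected in Appendix~\ref{app:review}.

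A \emph{network} is a list of tensors, called vertices, in which some legs (indices) are paired by edges. Each leg is used at most once, and each edge joins distinct vertices. Summing over the paired indices yields a tensor in the remaining free legs. By successive contractions, its norm is at most the product of the norms of the vertices.

\begin{theorem}[Expansion in total variation]\label{thm:exp}
Let $d\geq2$ and $F=\sum_{q=1}^dI_q(g_q)$, with symmetric kernels $g_q$ and $\bE[F^2]=1$. Put
\[
\tau\equiv\max\big\{\|g_q\otimes_lg_{q'}\|^2:\ 1\leq l\leq\min(q,q'),\ 2l<q+q'\big\}.
\]
Then $|\kappa_k(F)|\leq C(d)\sqrt\tau$ for $3\leq k\leq d+1$, and for every continuous $\psi$ with $|\psi|\leq1$,
\[
\Big|\bE[\psi(F)]-\bE[\psi(Z)]-\sum_{k=3}^{d+1}\frac{\kappa_k(F)}{k!}\,\bE[\psi(Z)\He_k(Z)]\Big|\leq C(d)\,\tau.
\]
\end{theorem}

Within a single chaos the third and fourth cumulants determine the distance to normality \citep{NP15}; see \citet{MPS} for expansions in that case. For a sum of chaoses they do not. For small $t$, the variable $Z+t\He_5(Z)$ has $\kappa_3=0$ and $\kappa_4=O(t^2)$, but $\kappa_6$ of order $t$. This is why stars appear in Definition~\ref{def:sums}. The proof iterates the repeated use of Stein's equation in \citet{NP15}.

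\begin{proof}
Constants in this proof depend on $d$. Consider a connected network of the kernels $g_q$ that has at least three vertices, or two vertices and a free leg. Contracting two adjacent vertices along all their common edges gives a tensor of norm at most $\sqrt\tau$. Since $\|g_q\|\leq1$, it follows that
\begin{equation}\label{network}
\text{the network has norm at most $\sqrt\tau$, and at most $\tau$ if it has two vertex-disjoint edges.}
\end{equation}
A connected graph without two vertex-disjoint edges is a triangle or a star, up to multiple edges. The bound on the cumulants follows from \eqref{network} and the diagram formula.

Let $\cD G=\langle\nabla G,\nabla\sum_qI_q(g_q)/q\rangle$. This operator obeys the product and chain rules, and $\bE[FG]=\bE[\cD G]$. Put $G_0=\cD F-1$, which has mean zero, and $G_{j+1}=\cD G_j$. By the product formula, $G_j$ is a bounded linear combination of multiple integrals of connected networks with $j+2$ vertices, and for $j=0$ these have a free leg. No vertex has more than $d$ legs, so a network with $d+2$ vertices is neither a star nor a triangle. Hence
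\begin{equation}\label{Gj}
\bE[G_j^2]^{1/2}=O(\sqrt\tau)\quad(0\leq j<d),\qquad\bE[G_d^2]^{1/2}=O(\tau).
\end{equation}

For bounded continuous $\chi$, let $y=\cS\chi$ be the bounded solution of $xy(x)-y'(x)=\chi(x)-\bE[\chi(Z)]$. Both $|y|$ and $|y'|$ are at most $4\sup|\chi|$ \citep[Lemma 2.4]{CGS}. For a polynomial $G$, the identity $\bE[Fy(F)G]=\bE[\cD(y(F)G)]$ gives
\begin{equation}\label{step}
\bE[\chi(F)G]=\bE[\chi(Z)]\,\bE[G]+\bE[y'(F)G_0G]+\bE[y(F)\cD G].
\end{equation}
Set $\chi_0=(\cS\psi)'$ and $\chi_{j+1}=\cS\chi_j$. Apply \eqref{step} to the pair $(\psi,1)$ and then to $(\chi_j,G_j)$ for $j=0,\dots,d-1$. This yields
\[
\bE[\psi(F)]-\bE[\psi(Z)]=\sum_{j=1}^{d-1}\bE[\chi_j(Z)]\,\bE[G_j]+\sum_{j=0}^{d-1}\bE[\chi_{j+1}'(F)G_0G_j]+\bE[\chi_d(F)G_d].
\]
The last two terms are $O(\tau)$ by \eqref{Gj}. With all functions evaluated at $Z$, Gaussian integration by parts gives $\bE[\He_{k+1}\chi]=(k+1)\bE[\He_k\,\cS\chi]$ and $\bE[\He_k\,y']=\bE[\He_{k+1}\,y]$. Therefore $\bE[\chi_j]=\bE[\psi\He_{j+2}]/(j!\,(j+2))$, and
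\begin{equation}\label{bk}
\bE[\psi(F)]-\bE[\psi(Z)]=\sum_{k=3}^{d+1}b_k\,\bE[\psi(Z)\He_k(Z)]+O(\tau),
\end{equation}
with coefficients $b_k$ that do not depend on $\psi$.

To identify them, repeat the computation with $\psi=\He_k$, using the polynomial solutions $\cS\He_j=\He_{j-1}$ and $\cS1=0$. The remainder is still $O(\tau)$, by H\"older's inequality and hypercontractivity. Thus $b_k=\bE[\He_k(F)]/k!+O(\tau)$. Finally, $\bE[\He_k(F)]/k!$ is the coefficient of $t^k$ in the formal series $\exp(\sum_{j\geq3}\kappa_j(F)t^j/j!)$. By the bound on the cumulants, it equals $\kappa_k(F)/k!+O(\tau)$.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:two}}\label{sec:upper}
Write $\bX_i=\Theta^{1/2}\bZ_i$. As $h$ is affine in each $\bX_i\bX_i^T$,
\[
\pi_r(h)(\bX_1,\dots,\bX_r)=\big\langle A_r,\ (\bZ_1\bZ_1^T-I)\otimes\dots\otimes(\bZ_r\bZ_r^T-I)\big\rangle
\]
for a tensor $A_r\in(\bR^p)^{\otimes2r}$ that is symmetric within each pair of legs, and $\zeta_r=2^r\|A_r\|^2$. Define $\hat u_r\in(\bR^n)^{\otimes2r}$ by $\hat u_r(i_1,i_1,\dots,i_r,i_r)=u(i_1,\dots,i_r)$, all other entries being zero. We call each of its $r$ pairs of legs a \emph{slot}. With $\sigma^2=\var[U_w]$, \eqref{hoeff} becomes
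\[
F\equiv U_w/\sigma=\sum_{r=1}^mI_{2r}(\hat u_r\otimes A_r'),\qquad A_r'=\binom mra_rA_r/\sigma,
\]
where each leg of $\hat u_r\otimes A'_r$ is indexed by $[n]\times[p]$. By \eqref{variance}, $\|A_r'\|\leq1$.

Let $g_{2r}$ be the symmetrization of $\hat u_r\otimes A_r'$. Any network of the $g_{2r}$ is an average of tensor products of two networks with the same graph, one of the $\hat u_r$ and one of the $A_r'$. The second has norm at most one. In the first, slots linked by a chain of edges carry the same index, so it vanishes if two slots of one vertex are so linked. Otherwise we can identify it in the three cases that matter.
\begin{itemize}
\item Take two adjacent vertices with a free leg. Each slot is unlinked ($\bi$ or $\bk$), or linked to one slot of the other vertex by two edges ($\bj$) or by one edge ($\bl$). The squared norm of the network is a square sum.
\item Take three vertices with no free leg. Each index is shared by two or by all three vertices, so the network is a triangle sum.
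\item Take a star with at least three leaves and no free leg. Both legs of a slot of a leaf must go to the same slot of the centre, so the network is a star sum.
\end{itemize}
The first case shows that
\begin{equation}\label{tauQ}
\tau\leq\cQ(w).
\end{equation}
The other two, with the diagram formula and \eqref{network}, show that $|\kappa_k(F)|\lesssim\cT(w)+\cQ(w)$ for $3\leq k\leq2m+1$. Theorem~\ref{thm:exp} with $d=2m$ now bounds the total variation distance by $O(\cT(w)+\cQ(w))$.\qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:two}}\label{sec:lower}
We take $p=2$, $\Theta=I$ and $\bX_i=(Y_i,Z_i)$. The square sums are detected by constraints whose statistic is a scale mixture of normals. These statistics have the form $\langle Y,\nabla F(Z_1,\dots,Z_n)\rangle$, a device familiar from Malliavin calculus; see for instance \citet{HMP}. We allow random designs in this step, for later use.

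\begin{lemma}\label{lem:Q}
Let $\Delta(w,v)\leq\eps$. There is a function $\eta\geq0$ of the realized design such that $\bE[\min(\eta,1)]\lesssim\eps$, $|v_r(w)/v_r-1|\leq\sqrt\eta$ for all $r$, and $\cQ(w)\lesssim\eta$ whenever $\eta\leq1/4$.
\end{lemma}

\begin{proof}
The kernel of the polynomial $\theta_{12}(\theta_{22}-1)^{r-1}$ has only its $r$-th Hoeffding projection non-zero, and its statistic is
\[
\frac1{2r}\sum_{i=1}^nY_i\,\frac{\partial}{\partial Z_i}\sum_{\bj\in[n]^r}W_r(\bj)\prod_{k=1}^r(Z_{j_k}^2-1).
\]
Rescale this polynomial so that $\sigma_v=1$, and call the result $f_r$. Its statistic is $\langle Y,\nabla F_r\rangle$, where $F_r=\gamma_rv_r^{-1/2}a_rI_{2r}(\hat u_r)$ is a polynomial in $Z_1,\dots,Z_n$ and $\gamma_r>0$ depends only on $m$ and $r$.

For a unit vector $c\in\bR^m$, the constraint $\sum_rc_rf_r$ has $\sigma_v=1$. Given $w$ and the $Z_i$, its statistic is centered normal with variance $V_c=\|\sum_rc_r\nabla F_r\|^2$. Let $\psi(x)=x^2e^{-x^2}$. The function $\Psi(t)=\bE[\psi(\sqrt tZ)]=t(1+2t)^{-3/2}$ has derivative $(1-t)(1+2t)^{-5/2}$, so $\Psi(1)-\Psi(t)\gtrsim\min\{(t-1)^2,1\}$ for $t\geq0$. Consequently
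\[
\bE\big[\min\{(V_c-1)^2,1\}\big]\lesssim\bE[\psi(Z)]-\bE[\psi(U_w)]\leq\eps\int|\psi'|\lesssim\eps.
\]
Let $\eta$ be the sum of $\bE[(V_c-1)^2\mid w]$ over the coordinate vectors $c=e_r$ and the vectors $c=(e_r+e_s)/\sqrt2$ with $r<s$. Applying \eqref{PZ} given $w$, we get $\bE[\min(\eta,1)]\lesssim\eps$. The second claim holds because $\bE[V_{e_r}\mid w]=v_r(w)/v_r$.

Now fix $w$ with $\eta\leq1/4$, and let $g_{2r}$ be the symmetric kernel of $F_r$. By polarization, $\var[\langle\nabla F_r,\nabla F_s\rangle]\lesssim\eta$ for all $r,s$. We claim that
\begin{equation}\label{contr}
\|g_{2r}\otimes_lg_{2s}\|^2\lesssim\eta\qquad\text{for }1\leq l\leq2\min(r,s),\ l<r+s.
\end{equation}
For $r=s$ this is \eqref{fourth}. For $l<2\min(r,s)$ it follows from that case and the identity
\[
\|g_{2r}\otimes_lg_{2s}\|^2=\langle g_{2r}\otimes_{2r-l}g_{2r},\ g_{2s}\otimes_{2s-l}g_{2s}\rangle.
\]
For $l=2r<2s$ the contraction is symmetric. Up to a positive constant, it is the kernel of the component of order $2s-2r$ of $\langle\nabla F_r,\nabla F_s\rangle$. This proves \eqref{contr}.

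Take a square sum whose factors have $r$ and $s$ arguments, and let $l$ be the length of $(\bj,\bj,\bl)$. This $l$ is in the range of \eqref{contr}. The kernel $g_{2r}$ vanishes unless its arguments consist of $r$ distinct indices, each occurring twice. It then equals $u$ at those indices, times a constant of order one. Hence, when neither $(\bi,\bl)$ nor $(\bk,\bl)$ has a repeated index,
\[
(g_{2r}\otimes_lg_{2s})(\bi,\bi,\bl;\,\bk,\bk,\bl)=C\sum_\bj u(\bi,\bj,\bl)\,u(\bk,\bj,\bl),\qquad C\asymp1.
\]
For all other $\bi,\bk,\bl$ the sum on the right is zero. So \eqref{contr} gives $\cQ(w)\lesssim\eta$.
\end{proof}

Let $w$ be fixed and $v=v(w)$. Since $\cQ(w)\leq1$, Lemma~\ref{lem:Q} gives $\cQ(w)\lesssim\Delta(w)$.

To detect triangles and stars, let $A=\mathrm{diag}(\cos\vartheta,\sin\vartheta)/\sqrt2$ and $\xi_i=\bX_i^TA\bX_i-\tr A$. The $\xi_i$ have mean zero and variance one, and their third moment $\mu$ covers $[0,1]$ as $\vartheta$ varies. A suitable multiple of $(\tr A(\Theta-I))^r$ has $\sigma_v=1$ and statistic
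\begin{equation}\label{Rr}
R_r=\binom mrv_r^{-1/2}\sum_{\bi\in[n]^r}W_r(\bi)\,\xi_{i_1}\cdots\xi_{i_r}.
\end{equation}
For a unit vector $c$, the variable $F=\sum_rc_rR_r$ is again the statistic of a constraint with $\sigma_v=1$.

The Hermite polynomials are linearly independent, so there are smooth, compactly supported $\psi_k$ with $\bE[\psi_k(Z)\He_j(Z)]=1_{\{j=k\}}$ for $3\leq j,k\leq2m+1$. By Theorem~\ref{thm:exp} and \eqref{tauQ},
\[
|\kappa_k(F)|\lesssim\big|\bE[\psi_k(F)]-\bE[\psi_k(Z)]\big|+\cQ(w)\lesssim\Delta(w).
\]
The cumulant is a homogeneous polynomial in $c$, so its coefficients obey the same bound. Thus every joint cumulant of the $R_r$ of order between $3$ and $2m+1$ is $O(\Delta(w))$.

In the expansion of $\bE[R_rR_sR_t]$, only terms in which each index occurs at least twice survive. This cumulant is therefore a polynomial in $\mu$. The coefficient of $\mu^b$ is a positive constant of order one times the triangle sum whose factors have $r,s,t$ arguments and whose $\bl$ has length $b$. The polynomial is $O(\Delta(w))$ on $[0,1]$, and hence so is every triangle sum.

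Finally, let $r=s_1+\dots+s_k$. Then $R_r$ is orthogonal to the product of any proper subfamily of $R_{s_1},\dots,R_{s_k}$. Their joint cumulant is therefore $\bE[R_rR_{s_1}\cdots R_{s_k}]$, which is a constant of order one times the corresponding star sum. We conclude that $\cT(w)\lesssim\Delta(w)$.\qed

\section{Discussion}\label{sec:disc}

For weights chosen independently of the data, the results above determine the order of the variance that a singularity-agnostic bound costs. We have not optimized the constants or studied the designs numerically. Two further questions remain.

\subsection{Designs for a given constraint}
As in \citet{LS}, our error is uniform over all polynomials of degree at most $m$. A particular constraint may admit a better trade-off. For a tetrad, for example, $U_w$ is symmetric under $H$, so its odd cumulants vanish. The argument of Section~\ref{sec:upper} still gives upper bounds in such cases, but matching lower bounds would have to use the singularities of the given polynomial.

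\subsection{Studentization}
Our statistics are normalized by their true variance. Studentization adds terms to the cumulants, and we do not know how it changes \eqref{N1}--\eqref{N4}. The signed block design is a natural first case, since it is a weighted sum of independent and identically distributed variables.

\appendix

\section{Review of Gaussian polynomials}\label{app:review}
For a standard normal vector in $\bR^D$ and $g\in(\bR^D)^{\otimes q}$, let $I_q(g)$ be the multiple Wiener integral of $g$. It depends only on the symmetrization $\tilde g$, and $\bE[I_q(g)^2]=q!\|\tilde g\|^2$. Integrals of different orders are orthogonal. The contraction $g\otimes_lg'$ pairs $l$ legs of $g$ with $l$ legs of $g'$. We use the following standard facts.
\begin{enumerate}
\item \emph{Product formula} \citep[Chapter 2]{NP12}. For symmetric $g$ and $g'$,
\[
\langle\nabla I_q(g),\nabla I_{q'}(g')\rangle=\sum_{l=1}^{\min(q,q')}l\cdot l!\binom ql\binom{q'}lI_{q+q'-2l}(g\otimes_lg').
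\]
Moreover $q\,\bE[I_q(g)G]=\bE[\langle\nabla I_q(g),\nabla G\rangle]$ for every $C^1$ function $G$ whose gradient grows at most polynomially.
\item \emph{Diagram formula} \citep[Chapter 7]{PT}. The joint cumulant of multiple integrals with symmetric kernels is the sum of all connected networks of those kernels that have no free leg.
\item \emph{Contractions} \citep[Lemma 5.2.4]{NP12}. For symmetric $g$ and $0<l<q$,
\begin{equation}\label{fourth}
\|g\otimes_lg\|^2\leq\kappa_4(I_q(g))\leq C(q)\var\big[\|\nabla I_q(g)\|^2\big].
\end{equation}
\item \emph{Hypercontractivity} \citep[Theorem 5.10]{Janson97}. A Gaussian polynomial $G$ of degree at most $d$ has $\bE[|G|^q]^{1/q}\leq(q-1)^{d/2}\bE[G^2]^{1/2}$ for $q\geq2$. With the Paley--Zygmund inequality this gives $P(G^2\geq\bE[G^2]/2)\geq c(d)$, and hence
\begin{equation}\label{PZ}
\min(\bE[G^2],1)\leq C(d)\,\bE[\min(G^2,1)].
\end{equation}
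\end{enumerate}

\section{Additional proofs for Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:random}}\label{app:random}
Take $\eta$ from Lemma~\ref{lem:Q} and let $\cG=\{\eta\leq1/4\}$. Then $P(\cG^c)\lesssim\eps$ and $\bE[\eta1_\cG]\lesssim\eps$, and $P(\cG)\geq1/2$ if $c(m)$ is small. On $\cG$ we have $a_r^2\asymp v_r$ and $\cQ(w)\lesssim\eta$. This proves the first claim.

Now let $F=\sum_rc_rR_r$ with $R_r$ as in \eqref{Rr}. On $\cG$, its standard deviation given $w$ is $\rho=1+O(\sqrt\eta)$, and $\rho^2\in[1/2,3/2]$. We may take the function $\psi_3$ of Section~\ref{sec:lower} to be odd, so that $\bE[\psi_3(\rho Z)\mid w]=0$. Apply Theorem~\ref{thm:exp}, given $w$, to $F/\rho$ and $\psi_3(\rho\,\cdot)$. By \eqref{tauQ} the remainder is $O(\eta)$ and the cumulants are $O(\sqrt\eta)$, so replacing $\rho$ by $1$ in the cumulant terms costs another $O(\eta)$. Hence
\[
\bE[\psi_3(F)\mid w]=\tfrac16\bE[F^3\mid w]+O(\eta)\quad\text{on }\cG.
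\]
Since $\bE[\psi_3(F)]=O(\eps)$, it follows that $\bE[F^31_\cG]=O(\eps)$. Extracting coefficients in $c$ and in $\mu$, as in Section~\ref{sec:lower}, we find for every triangle sum $T$ whose factors have $r,s,t$ arguments that
\[
\bE\Big[\frac{a_ra_sa_t}{\sqrt{v_rv_sv_t}}\,T\,1_\cG\Big]=O(\eps).
\]
The ratio is of order one on $\cG$, and $T\geq0$ for a non-negative design. So the total of $\cQ(w)$ and all the triangle sums has conditional mean $O(\eps)$ given $\cG$, and it is $O(\eps)$ for some realization in $\cG$.\qed

\subsection{Proof of Theorem~\ref{thm:pos}(iii)}\label{app:budget}
We condition on the data, as in \citet{ChenKato} and \citet{LS}. Then $U_{w'}$ is the mean of $N$ independent and identically distributed variables. They have expectation $U_w$, variance $\hat\sigma^2=\sum_Iw_Ih(\bX_I)^2-U_w^2$, and third absolute central moment at most $8M$, where $M=\sum_Iw_I|h(\bX_I)|^3$.

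By hypercontractivity, $\bE[M]\lesssim\sigma_h^3$ and $\bE[h^4]\lesssim\sigma_h^4$. Formula \eqref{variance} holds for any square-integrable symmetric kernel, and $v_r(w)\lesssim\eps^2$ for all $r$. Applying it to $h$ and $h^2$ gives $\bE|\hat\sigma^2/\sigma_h^2-1|\lesssim\eps$. In particular $\hat\sigma^2\geq\sigma_h^2/2$ outside an event of probability $O(\eps)$. When this inequality holds, the classical B-E theorem puts the conditional law of $U_{w'}$ within Kolmogorov distance
\[
O\big(N^{-1/2}M/\sigma_h^3+|\hat\sigma^2/\sigma_h^2-1|\big)
\]
of $\cN(U_w,\sigma_h^2/N)$. Take expectations and use $N^{-1/2}\leq\sqrt{v_m}\lesssim\eps$. The law of $U_{w'}$ is then within $O(\eps)$ of that of $U_w+\sigma_hZ/\sqrt N$, with $Z$ independent of the data. That law is within $\Delta(w)$ of $\cN(0,\sigma_{v'}^2)$, where $v'_r=v_r(w)+\binom mr/N$. Finally, $1/N\leq v_m\lesssim v_r$ gives $v'_r\asymp v_r$.\qed

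\begin{thebibliography}{99}

\bibitem[Bierm\'e et~al.(2012)]{BBNP}
H.~Bierm\'e, A.~Bonami, I.~Nourdin and G.~Peccati. Optimal Berry--Esseen rates on the Wiener space: the barrier of third and fourth cumulants. \emph{ALEA}, 9:473--500, 2012.

\bibitem[Blakley and Roy(1965)]{BR}
G.~R. Blakley and P.~Roy. A H\"older type inequality for symmetric matrices with nonnegative entries. \emph{Proc. Amer. Math. Soc.}, 16:1244--1245, 1965.

\bibitem[Blom(1976)]{Blom}
G.~Blom. Some properties of incomplete U-statistics. \emph{Biometrika}, 63:573--580, 1976.

\bibitem[Chen et~al.(2011)]{CGS}
L.~H.~Y. Chen, L.~Goldstein and Q.-M. Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.

\bibitem[Chen and Kato(2019)]{ChenKato}
X.~Chen and K.~Kato. Randomized incomplete U-statistics in high dimensions. \emph{Ann. Statist.}, 47:3127--3156, 2019.

\bibitem[de~Jong(1990)]{deJong}
P.~de~Jong. A central limit theorem for generalized multilinear forms. \emph{J. Multivariate Anal.}, 34:275--289, 1990.

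\bibitem[D\"obler and Peccati(2017)]{DP}
C.~D\"obler and G.~Peccati. Quantitative de Jong theorems in any dimension. \emph{Electron. J. Probab.}, 22, 2017.

\bibitem[Herry et~al.(2024)]{HMP}
R.~Herry, D.~Malicet and G.~Poly. Superconvergence phenomenon in Wiener chaoses. \emph{Ann. Probab.}, 52, 2024.

\bibitem[Janson(1984)]{Janson84}
S.~Janson. The asymptotic distributions of incomplete U-statistics. \emph{Z. Wahrsch. Verw. Gebiete}, 66:495--505, 1984.

\bibitem[Janson(1997)]{Janson97}
S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[Kim and Ramdas(2024)]{KR}
I.~Kim and A.~Ramdas. Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli}, 30, 2024.

\bibitem[Klartag and Sodin(2012)]{KS}
B.~Klartag and S.~Sodin. Variations on the Berry--Esseen theorem. \emph{Theory Probab. Appl.}, 56:403--419, 2012.

\bibitem[Le~Minh(2026)]{LeMinh}
T.~Le~Minh. Uniform inference for U-statistics of exchangeable arrays under degeneracy. arXiv:2611.11388, 2026.

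\bibitem[Lee(1982)]{Lee}
A.~J. Lee. On incomplete U-statistics having minimum variance. \emph{Austral. J. Statist.}, 24:275--282, 1982.

\bibitem[Leung(2024)]{Leung}
D.~Leung. A Berry--Esseen theorem for incomplete U-statistics with Bernoulli sampling. arXiv:2406.05394, 2024.

\bibitem[Leung and Sturma(2024)]{LS}
D.~Leung and N.~Sturma. Singularity-agnostic incomplete U-statistics for testing polynomial constraints in Gaussian covariance matrices. arXiv:2401.02112, 2024.

\bibitem[Mansanarez et~al.(2025)]{MPS}
P.~Mansanarez, G.~Poly and Y.~Swan. Edgeworth expansion on Wiener chaos. Preprint, 2025.

\bibitem[Miglioli and Awan(2025)]{MA}
C.~Miglioli and J.~Awan. Incomplete U-statistics of equireplicate designs: Berry--Esseen bound and efficient construction. Preprint, 2025.

\bibitem[Nikoo et~al.(2026)]{NZL}
K.~Nikoo, L.~Zhang and D.~Leung. Sharp upper and lower bounds on the variance of U-statistics. arXiv:2611.01690, 2026.

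\bibitem[Nourdin and Peccati(2012)]{NP12}
I.~Nourdin and G.~Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.

\bibitem[Nourdin and Peccati(2015)]{NP15}
I.~Nourdin and G.~Peccati. The optimal fourth moment theorem. \emph{Proc. Amer. Math. Soc.}, 143:3123--3133, 2015.

\bibitem[Nourdin et~al.(2010)]{NPR}
I.~Nourdin, G.~Peccati and G.~Reinert. Invariance principles for homogeneous sums: universality of Gaussian Wiener chaos. \emph{Ann. Probab.}, 38:1947--1985, 2010.

\bibitem[Peccati and Taqqu(2011)]{PT}
G.~Peccati and M.~S. Taqqu. \emph{Wiener Chaos: Moments, Cumulants and Diagrams}. Springer, 2011.

\bibitem[Rinott and Rotar(1997)]{RR}
Y.~Rinott and V.~Rotar. On coupling constructions and rates in the CLT for dependent summands with applications to the antivoter model and weighted U-statistics. \emph{Ann. Appl. Probab.}, 7:1080--1105, 1997.

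\bibitem[Shao et~al.(2023)]{SXZ}
M.~Shao, D.~Xia and Y.~Zhang. U-statistic reduction: higher-order accurate risk control and statistical-computational trade-off. Preprint, 2023.

\bibitem[Sturma et~al.(2022)]{SDL}
N.~Sturma, M.~Drton and D.~Leung. Testing many constraints in possibly irregular models using incomplete U-statistics. arXiv:2208.11756, 2022.

\bibitem[Zaremba et~al.(2013)]{ZGB}
W.~Zaremba, A.~Gretton and M.~Blaschko. B-test: a non-parametric, low variance kernel two-sample test. \emph{Advances in Neural Information Processing Systems}, 26, 2013.

\end{thebibliography}

\end{document}
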